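\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\db}{\bar d}
\newcommand{\vep}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cid}{\stackrel{d}{\longrightarrow}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Elliptical simplices with arbitrary scatter]{A Berry--Esseen bound for the log-volume of elliptical random simplices without spectral assumptions}
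\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random simplices spanned by the origin and $p$ independent elliptical vectors in $\R^n$ are studied, where $2\le p\le n$ and the scatter matrix is arbitrary of rank at least $p$. For constant radii, a non-uniform Berry--Esseen bound with an absolute constant is proved for the logarithmic volume, with centering and scaling in closed form. The bound tends to zero whenever $p\to\infty$. It is $O(1/n)$ if $p/n\to\gamma\in(0,1)$ and the condition number stays bounded. Its convergence to zero is necessary and sufficient for asymptotic normality. For our normalization it is attained, up to a constant factor, whenever the scatter matrix is an orthogonal projection. Limit theorems for random radii and for random convex bodies follow.
\end{abstract}
\maketitle

\section{Introduction}

The simplex whose vertices are the origin and $p\le n$ independent random points of $\R^n$ is a basic object of stochastic geometry. For a rotation invariant law, its volume is a product of independent random variables, see Miles \cite{Miles}. Such product formulas have led to a detailed picture of the logarithmic volume of pinned and unpinned simplices in high dimensions \cite{EK,GKT,HJP}. In particular, for points on the sphere, Heiny, Johnston and Prochno \cite{HJP} proved a Berry--Esseen bound for all $41\le p\le n$, and Zhao \cite{Zhao} found the exact asymptotics of the error. Without rotation invariance the successive heights of the simplex are in general dependent, and much less is known.

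This paper is concerned with elliptical points
\[
\mathbf x_i=R_i\A\mathbf u_i,\qquad i=1,\dots,p.
\]
Here $\A$ is a deterministic $n\times n$ matrix, the $\mathbf u_i$ are independent and uniform on $\mathbb S^{n-1}$, and the radii $R_i>0$ are independent of the $\mathbf u_i$. Put $\X=(\mathbf x_1,\dots,\mathbf x_p)^\top$ and $\Y=(\A\mathbf u_1,\dots,\A\mathbf u_p)^\top$. The convex hull $\Delta\X$ of $\mathbf 0,\mathbf x_1,\dots,\mathbf x_p$ satisfies
\begin{equation}\label{eq:vol}
\log\Vol_p(\Delta\X)=-\log p!+\sum_{i=1}^p\log R_i+\frac L2,\qquad L:=\log\det(\Y\Y^\top),
\end{equation}
so the problem is to understand $L$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the scatter matrix $\A\A^\top$ and $\bar\lambda$ their average. Gusakova, Heiny and Th\"ale \cite[Theorem 2.1]{GHT} proved that $L$ is asymptotically normal under three assumptions: $p/n\to\gamma\in(0,1)$, the eigenvalues stay in a compact subset of $(0,\infty)$, and $\sum_k(\lambda_k-\bar\lambda)^2\to0$. Shan and Li \cite{SL} recently weakened the third assumption to $\sum_k|\lambda_k-\bar\lambda|=o(\sqrt n)$ and kept the other two. In both papers the empirical distribution of the $\lambda_k/\bar\lambda$ has to collapse to a point, there is no rate of convergence, and the normalization involves expectations over inverse random matrices. Central limit theorems for linear spectral statistics of elliptical samples, such as \cite{HLLZ}, allow a spread-out spectrum, but they need a bounded one and proportional dimensions.

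We remove all three assumptions and determine the speed of convergence.
\begin{itemize}
\item[(i)] For all $2\le p\le n$ and all $\A$ of rank at least $p$, Theorem \ref{thm:main} bounds the error in the normal approximation of $L$ by an explicit quantity $\rho$. The rank condition only says that the simplex is not degenerate. One always has $\rho=O((\log p)^{-1/2})$, and $\rho=O(1/n)$ under the first two assumptions above.
\item[(ii)] Theorem \ref{thm:sharp} shows that $\rho\to0$ is also necessary for asymptotic normality, whatever the normalization. It also gives a matching lower bound for our normalization when $\A\A^\top$ is an orthogonal projection.
\item[(iii)] Corollary \ref{cor:body} transfers the bound to arbitrary radii and to random convex bodies. In particular, the normal and stable limit theorems of \cite{GHT} extend to all scatter matrices of rank at least $p$, provided $p\to\infty$.
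\end{itemize}

The results are stated in Section \ref{sec:results}. Theorems \ref{thm:main} and \ref{thm:sharp} are proved in Sections \ref{sec:proof} and \ref{sec:sharp}. Auxiliary estimates are collected in the Appendix.

\section{Limit theorems for elliptical simplices with arbitrary scatter}\label{sec:results}

Throughout, $2\le p\le n$ and $\rank\A\ge p$. We write $x\lesssim y$ or $x=O(y)$ if $|x|\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. In the theorems and their proofs, $C$ is an absolute constant unless stated otherwise. The letter $N$ denotes a standard normal variable independent of everything else, and $\Phi$ is its distribution function.

\subsection{Berry--Esseen bound for the log-determinant}

Let $e_j$ be the $j$-th elementary symmetric polynomial of $\lambda_1,\dots,\lambda_n$, with $e_0=1$ and $e_j=0$ for $j\notin\{0,\dots,n\}$. Our normalization is
\begin{equation}\label{eq:musigma}
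\begin{split}
\sigma^2&=\log\bigg(\frac{(p+1)(p+2)}{6}\cdot\frac{3e_p^2-4e_{p-1}e_{p+1}+e_{p-2}e_{p+2}}{e_p^2}\bigg)-p\log\Big(1+\frac2n\Big),\\
\mu&=\log\frac{p!\,e_p}{n^p}-\frac{\sigma^2}2 .
\end{split}
\end{equation}
If $\rank\A>p$, there is a unique $\tau>0$ for which the numbers
\begin{equation}\label{eq:pi}
\pi_k=\frac{\tau\lambda_k}{1+\tau\lambda_k}\qquad\text{satisfy}\qquad\sum_{k=1}^n\pi_k=p.
\end{equation}
If $\rank\A=p$, we put $\pi_k=1$ for $k\le p$ and $\pi_k=0$ for $k>p$. Finally, let
\begin{equation}\label{eq:rho}
d=\sum_{k=1}^n\pi_k(1-\pi_k),\qquad
\beta^2=\frac1p\sum_{k=1}^n\Big(\pi_k-\frac pn\Big)^2+\frac{p^2}{n^2},\qquad
\rho=\frac{\pi_1}{(1+d)\,\sigma}.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $2\le p\le n$, all $\A\in\R^{n\times n}$ of rank at least $p$ and all $x\in\R$,
\begin{equation}\label{eq:main}
\bigg|\P\Big(\frac{\log\det(\Y\Y^\top)-\mu}{\sigma}\le x\Big)-\Phi(x)\bigg|\le\frac{C\rho}{1+x^2}.
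\end{equation}
Moreover,
\begin{equation}\label{eq:order}
\sigma^2\asymp\beta^2\log\Big(2+\frac p{1+d}\Big)
\end{equation}
and
\begin{equation}\label{eq:rate}
\rho\lesssim\frac1{\sqrt p}+\frac1{(1+d)\sqrt{\log(2+p/(1+d))}}\lesssim\frac1{\sqrt{\log p}}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] Let $2\le p_n\le n$ and $\rank\A_n\ge p_n$. There exist $b_n\in\R$ and $c_n>0$ with $(L_n-b_n)/c_n\cid N$ as $n\to\infty$ if and only if $\rho_n\to0$.
\item[(ii)] If $\A\A^\top$ is an orthogonal projection of rank $r$, where $2\le p\le r\le n$, then
\[
\sup_{x\in\R}\Big|\P\Big(\frac{L-\mu}\sigma\le x\Big)-\Phi(x)\Big|\asymp\rho\asymp\frac1{(r-p+1)\sigma}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\rm
\begin{enumerate}
\item[(1)] By Lemma \ref{lem:moments}, $e^{\mu+\sigma N}$ has the same first two moments as $\det(\Y\Y^\top)$. Under the assumptions of \cite{GHT} or \cite{SL}, the convergence of types theorem shows that \eqref{eq:musigma} is asymptotically equivalent to the normalization used there.

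\item[(2)] A fast rate only requires control of the eigenvalues with index near $p$. Suppose that $\lambda_{p-j+1}\le K\lambda_{p+j}$ for some $1\le j\le\min\{p,n-p\}$. Then $d\ge j/(4K)$. Indeed, if $\pi_{p+j}\ge\frac12$ or $\pi_{p-j+1}\le\frac12$, then
\[
2d\ge\sum_{k\le p}(1-\pi_k)=\sum_{k>p}\pi_k\ge j/2,
\]
and otherwise $\tau\lambda_k\in[1/K,K]$ for $p-j<k\le p+j$. Since $\sigma\gtrsim p/n$, we get $\rho\lesssim Kn/(pj)$. If $p/n\to\gamma\in(0,1)$, this gives $\rho=O(1/n)$ for bounded condition numbers, for example for AR(1) matrices with a fixed parameter. The same holds for equicorrelation matrices with a fixed correlation in $(0,1)$, whose norm is of order $n$.

\item[(3)] If $\lambda_1\le K\lambda_n$ and $p\le\theta n$ with $\theta<1$, then $\pi_1\le Kp/n$ and $d\ge(1-\theta)p/K$. Hence $\rho\lesssim K^2/((1-\theta)p)$. For fixed $K$ and $\theta$, this is the order obtained for $\A=\I_n$ in \cite[Theorem A]{HJP}.

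\item[(4)] Anisotropy can produce a normal limit when $p$ is fixed. For $\A=\I_n$ and fixed $p$ there is none, as $\rho\asymp1/p$. If half of the eigenvalues equal $1$ and the others equal $2$, then $\rho$ is of order $n^{-1/2}$.

\item[(5)] The lower bound in Theorem \ref{thm:sharp}(ii) refers to the normalization \eqref{eq:musigma}. For $\A=\I_n$ and $p/n\to1$, using the exact mean and variance of $L$ reduces the error by a further logarithmic factor of order $\sigma^2$, see \cite{HJP,Zhao}. We do not prove such a refinement for general $\A$.
\end{enumerate}
\end{remark}

As in Girko's method of perpendiculars, on which \cite{GHT,SL} are based, we reveal the rows of $\Y$ one at a time. Instead of the individual heights we follow the first two conditional moments of the whole determinant. They can be expressed through rejective sampling, which we compare with independent Bernoulli variables following H\'ajek \cite{Hajek}. The parameter $d$ comes from his work. Because both conditional moments are exact martingales, the leading terms of a Lindeberg expansion cancel, and no estimate for the diagonal of a random projection is needed. The remaining errors are summed by an induction in the spirit of Bolthausen \cite{Bolt}. It stops once $\sum_k\pi_k^2$ is small compared with the number of remaining rows. From that point on, Chatterjee's second order Poincar\'e inequality \cite{Chat,NPR} applies.

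\subsection{The volume of random simplices and convex bodies}

For a convex body $K\subset\R^p$ with non-empty interior, let
\[
\Upsilon(K,\X)=\Big\{\sum_{i=1}^ps_i\mathbf x_i:(s_1,\dots,s_p)\in K\Big\}.
\]
This model goes back to Paouris and Pivovarov \cite{PP} and is also treated in \cite{GHT}. The standard simplex gives $\Delta\X$, while cubes and balls give random parallelotopes and ellipsoids.

\begin{corollary}\label{cor:body}
Let $2\le p\le n$ and $\rank\A\ge p$, and let $(R_1,\dots,R_p)$ be any vector of positive radii independent of the directions. Put $\Xi=\log\Vol_p(\Upsilon(K,\X))-\log\Vol_p(K)-\mu/2$. Then
\[
\sup_{x\in\R}\Big|\P(\Xi\le x)-\P\Big(\sum_{i=1}^p\log R_i+\frac\sigma2N\le x\Big)\Big|\le C\rho.
\]
Consider a sequence of such models with $\rho_n\to0$, for instance with $p_n\to\infty$. Suppose that $(\sum_i\log R_i-m_n)/s_n\cid S$ for some $m_n\in\R$ and $s_n>0$, and that $2s_n/\sigma_n\to\theta\in[0,\infty]$. Then
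\[
\frac{\Xi_n-m_n}{\max\{s_n,\sigma_n/2\}}\cid\min\{1,\theta\}\,S+\min\{1,1/\theta\}\,N.
\]
\end{corollary}

\begin{proof}
The map $\X^\top$ multiplies $p$-volumes by $\det(\X\X^\top)^{1/2}$. As in \eqref{eq:vol}, this gives $\Xi=\sum_i\log R_i+(L-\mu)/2$. The first claim follows from \eqref{eq:main} by conditioning on the radii, and the second claim follows from the first.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Some notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The symbol $\|\cdot\|_r$ is the $L^r$-norm of a random variable, of the length of a random vector, or of the operator norm of a random matrix. Gradients count as vectors.

The dimension $n$ is fixed in this section. A \emph{state} is a pair $(m,\Sigma)$, where $1\le m\le n$ and $\Sigma$ is a positive semidefinite $n\times n$ matrix of rank at least $m$. Let $U$ be an $m\times n$ matrix with independent rows, uniform on $\mathbb S^{n-1}$. With $\ell=\log(1+2/n)$, put
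\[
D=\det(U\Sigma U^\top),\qquad Z=\frac D{\E D},\qquad V=\log\E Z^2,\qquad H=V+m\ell .
\]
We write $Z(m,\Sigma)$ and $V(m,\Sigma)$ when necessary, and set $Z(0,\cdot)=1$. The quantities $\lambda_k,e_j,\tau,\pi_k,d$ are defined as before, with $(m,\Sigma)$ in place of $(p,\A\A^\top)$. We abbreviate
\[
\omega_k=\pi_k(1-\pi_k),\qquad\db=1+d\le m+1.
\]
Theorem \ref{thm:main} concerns the state $(p,\A^\top\A)$, for which $L=\log D$. By rotation invariance we may take $\Sigma$ to be diagonal. Multiplying $\Sigma$ by a constant changes neither $Z$ nor the $\pi_k$, so we assume $\tau=1$ whenever $\rank\Sigma>m$.

Fix $\vep=10^{-3}$. A state is \emph{regular} if $\sum_k\pi_k^2\le\vep m$, that is, if $d\ge(1-\vep)m$. Otherwise it is \emph{irregular}, and then $\pi_1>\vep$.

\subsection{Opening: Two exact moments}\label{sec:opening}

We realize $U$ by normalizing the rows $r_1,\dots,r_m$ of an $m\times n$ standard Gaussian matrix $G$. With $O=(GG^\top)^{-1/2}G$,
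\begin{equation}\label{eq:factor}
D=\frac{\det(G\Sigma G^\top)}{\prod_i|r_i|^2}=\det(UU^\top)\,\det(O\Sigma O^\top).
\end{equation}
The variable $D$ is independent of the row lengths. The two factors on the right are independent, because $O$ is independent of $GG^\top$. A geometric form of this factorization is given in \cite{GGZ}.

Let $I,I'$ be independent random $m$-subsets of $\{1,\dots,n\}$, each subset being chosen with probability proportional to the product of its $\lambda_k$. Put $q_k=\P(k\in I)$ and $J=|I\setminus I'|$. The next lemma rests on known moments of Wishart minors, see \cite{DMO}. A unitary counterpart is studied in \cite{GP}.

\begin{lemma}\label{lem:moments}
For every state, $\E D=m!\,e_m/n^m$ and
\begin{equation}\label{eq:H}
\frac{e^H}{(m+1)(m+2)}=\E\frac1{(J+1)(J+2)}=\frac{3e_m^2-4e_{m-1}e_{m+1}+e_{m-2}e_{m+2}}{6e_m^2}.
\end{equation}
In particular, $\sigma^2=V$ and $L-\mu=\log Z+V/2$ for the state $(p,\A^\top\A)$.
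\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det(G\Sigma G^\top)=\sum_{|E|=m}\det(G_E)^2\prod_{k\in E}\lambda_k$, where $G_E$ consists of the columns with index in $E$. The base times height formula gives $\E\det(G_E)^2=m!$. If $|E\setminus E'|=j$, revealing the common columns first gives
\[
\E[\det(G_E)^2\det(G_{E'})^2]=(j!)^2\prod_{i=j+1}^mi(i+2)=(m!)^2\frac{(m+1)(m+2)}{(j+1)(j+2)}.
\]
Since $\E|r_i|^2=n$ and $\E|r_i|^4=n(n+2)$, we obtain the formula for $\E D$ and the first equality in \eqref{eq:H}. A monomial with $m-j$ squared and $2j$ simple variables has coefficient $\binom{2j}{j+i}$ in $e_{m-i}e_{m+i}$. The second equality therefore follows from
\[
3\binom{2j}j-4\binom{2j}{j+1}+\binom{2j}{j+2}=\frac6{(j+1)(j+2)}\binom{2j}j.\qedhere
\]
\end{proof}

Let $B_1,\dots,B_n$ be independent Bernoulli variables with means $\pi_k$. Define sequences $a$ and $a^k$, indexed by $j\in\mathbb Z$, by
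\[
a_j=\P\Big(\sum_lB_l=m+j\Big),\qquad a^k_j=\P\Big(\sum_{l\ne k}B_l=m-1+j\Big).
\]
For sequences $b,b'$ let
\[
(\partial b)_j=b_{j+1}-b_j,\qquad[b,b']=\sum_{j=-2}^2(-1)^j\binom4{j+2}b_jb'_{-j}.
\]
The sequence $a$ is proportional to $(e_{m+j})_j$. Conditionally on $\sum_lB_l=m$, the set $\{l:B_l=1\}$ has the law of $I$. Hence
\begin{equation}\label{eq:a}
a=a^k+(1-\pi_k)\partial a^k,\qquad q_k=\frac{\pi_ka^k_0}{a_0},\qquad e^H=\frac{(m+1)(m+2)}{12}\,\frac{[a,a]}{a_0^2}.
\end{equation}

\begin{lemma}\label{lem:size}
For every state,
\begin{equation}\label{eq:size}
\sum_kq_k^2=m-d+O(1),\qquad[a,a]\asymp\db^{-3},\qquad H=2\log(m/\db)+O(1).
\end{equation}
There is an absolute constant $v_0>0$ such that $V\ge2v_0$ for all irregular states with $m\ge2$.
\end{lemma}

\begin{proof}
By \eqref{eq:a} and Lemma \ref{lem:bern}, $q_k-\pi_k=-\omega_k(\partial a^k)_0/a_0=O(\omega_k/\db)$. This gives the first claim and $\E J=m-\sum_kq_k^2=d+O(1)$. Jensen's inequality in \eqref{eq:H} now yields $[a,a]/a_0^2\gtrsim\db^{-2}$. Together with Lemma \ref{lem:bern}, this proves \eqref{eq:size}.

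Let the state be irregular with $m\ge2$, and put $x=m^{-1}\sum_kq_k^2\in[m/n,1]$. Jensen's inequality also gives
\[
V\ge-2\log\Big(1-\frac{mx}{m+2}\Big)-\frac{2m}n\ge\max\Big\{\frac{x^2}4-\frac4m,\ x-\frac{2m}n\Big\}.
\]
For large $m$ we have $x\ge\vep/2$, and the first term suffices. For bounded $m$, Lemma \ref{lem:bern} gives $q_1\ge\vep^2/m^2$, so the second term suffices if $n$ is large. Finitely many pairs $(m,n)$ remain. For these, the independence in \eqref{eq:factor} shows that $V(m,\Sigma)\ge V(m,\I_n)>0$.
\end{proof}

\subsection{Properties of a single step}

Let $u=g/|g|$ be the first row of $U$, where $g=(g_1,\dots,g_n)^\top$ is standard Gaussian. Define
\[
\Sigma'=\Sigma-\frac{\Sigma uu^\top\Sigma}{u^\top\Sigma u},\qquad
\xi=\log\Big(\frac nm\sum_kq_ku_k^2\Big),\qquad
\eta=V(m-1,\Sigma')-V(m,\Sigma).
\]
Almost surely, $\Sigma'$ is positive semidefinite of rank $\rank\Sigma-1$. Quantities belonging to $(m-1,\Sigma')$ carry a prime, and $D'$ is formed from the other rows of $U$.

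\begin{lemma}\label{lem:step}
We have $Z=e^\xi Z'$. Consequently $\E e^\xi=\E e^{2\xi+\eta}=1$, and
\begin{equation}\label{eq:crude}
\|\log Z\|_4\lesssim m,\qquad\E Z^t\le(2t)^{tm}\quad(t=1,2,\dots).
\end{equation}
\end{lemma}

\begin{proof}
Taking a Schur complement gives $D=(u^\top\Sigma u)D'$. By the matrix determinant lemma,
\begin{equation}\label{eq:poly}
(u^\top\Sigma u)\det(\I_n+z\Sigma')=\sum_k\lambda_ku_k^2\prod_{l\ne k}(1+z\lambda_l).
\end{equation}
Comparing coefficients of $z^{m-1}$ yields $(u^\top\Sigma u)e'_{m-1}=e_m\sum_kq_ku_k^2$, and so $Z=e^\xi Z'$. The two identities follow by conditioning on $u$.

Since $\sum_kq_k=m$, Jensen's inequality gives $\E e^{t\xi}\le\E(nu_1^2)^t\le\E|N|^{2t}$ for $t\ge1$ and for $t=-1/4$. In particular $\|\xi\|_4\lesssim1$. Iterating over the $m$ rows proves \eqref{eq:crude}.
\end{proof}

In the rest of this subsection, $m_0$ is a sufficiently large absolute constant.

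\begin{lemma}\label{lem:eta}
If $m\ge m_0$, then $|\eta|\lesssim1/\db$ almost surely, $\|\eta\|_4\lesssim1/m$, and $\Var\eta\lesssim1/(m^2\db)$.
\end{lemma}

\begin{proof}
Write $\eta=\log\frac m{m+2}+\ell+\eta_0$. The first two terms are deterministic and $O(1/m)$. If $\rank\Sigma=m$, then $\eta_0=0$ by \eqref{eq:H}. Assume $\rank\Sigma>m$, and put
\[
Q=\frac1m\sum_k\pi_kg_k^2,\qquad\Omega=\frac1m\sum_k\omega_kg_k^2,\qquad b=\frac1{mQ}\sum_k\pi_kg_k^2\,a^k.
\]
Dividing \eqref{eq:poly} by its value at $z=1$ shows that $b_j=e'_{m-1+j}/\det(\I_n+\Sigma')$. Hence, by \eqref{eq:H},
\[
\eta_0=\log\frac{[b,b]}{[a,a]}-2\log\frac{b_0}{a_0}.
\]

We first show that $d'\le d+2$. The sequence $b$ is the law of a sum of independent Bernoulli variables with means $\lambda_k'/(1+\lambda_k')$, minus $m-1$. As a mixture of the $a^k$, it has mean in $[0,1]$ and variance at most $d+1$. Passing from these Bernoulli means to the $\pi_k'$ moves all of them in the same direction, by at most $1$ in total. This changes the variance by at most $1$.

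By \eqref{eq:a}, $b=a-c/Q$ with the sequence $c=m^{-1}\sum_k\omega_kg_k^2\,\partial a^k$. Let
\[
X_1=\frac{c_0}{a_0},\qquad X_2=\frac{[c,a]}{[a,a]},\qquad X_3=\frac{[c,c]}{[a,a]},\qquad\chi=\frac{\Omega}{Q\db}\le\frac1{\db}.
\]
Lemmas \ref{lem:bern} and \ref{lem:size} give $|X_1|+|X_2|\lesssim\Omega/\db$ and $|X_3|\lesssim\Omega^2/\db$. Thus $X_1/Q$, $X_2/Q$ and $X_3/Q^2$ are all $O(\chi)$. We claim that
\begin{equation}\label{eq:eta0}
\begin{split}
\eta_0&=\log\Big(1-\frac{2X_2}Q+\frac{X_3}{Q^2}\Big)-2\log\Big(1-\frac{X_1}Q\Big)\\
&=\frac{2(X_1-X_2)}Q+\frac{X_3}{Q^2}+O(\chi^2).
\end{split}
\end{equation}
If $\chi$ is below a small absolute constant, this is Taylor's formula. Otherwise $d$ and $d'$ are $O(1)$. Then $\eta_0=O(1)$ by \eqref{eq:size}, and \eqref{eq:eta0} holds as well.

In particular $|\eta_0|\lesssim\chi$. Since $\|\Omega\|_8\lesssim d/m$, Lemma \ref{lem:quad} gives $\|\chi\|_4\lesssim1/m$. This proves the first two assertions. It also shows that
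\[
\|\eta_0-(2X_1-2X_2+X_3)\|_2\lesssim m^{-3/2}\lesssim m^{-1}\db^{-1/2}.
\]
By Lemmas \ref{lem:bern} and \ref{lem:size} again, the gradients with respect to $g$ satisfy
\[
|\nabla X_i|\lesssim\frac{1+\Omega}{m\db}\Big(\sum_k\omega_k^2g_k^2\Big)^{1/2},\qquad i=1,2,3.
\]
As $\sum_k\omega_k^2\le d$, the Gaussian Poincar\'e inequality gives $\Var X_i\lesssim1/(m^2\db)$.
\end{proof}

For smooth functions $h(y,v)$ let $\mathcal Lh=h_{yy}-h_y-2h_v$. This operator annihilates functions of the form $\E f(y-v/2+\sqrt vN)$. Put
\begin{equation}\label{eq:alpha}
\alpha=\frac1{m^2}\sum_kq_k^2-\frac1n=\frac{m-d}{m^2}-\frac1n+O(m^{-2}),\qquad\delta=m^{-3/2}\db^{-1/2},
\end{equation}
and note that $m^{-2}\lesssim\delta\le m^{-3/2}$.

\begin{proposition}\label{prop:taylor}
Let $m\ge m_0$, and let $\mathcal I$ be an interval containing $V$ and, almost surely, $V'$. Suppose that the partial derivatives of $h$ of orders $1$ to $4$ are bounded in modulus by $Me^{4|y|}$ on $\R\times\mathcal I$. Then
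\[
\E h(\xi,V')=h(0,V)+\alpha\,\mathcal Lh(0,V)+O(M\delta).
\]
\end{proposition}

\begin{proof}
We have $e^\xi=Q_1/Q_2$ with $Q_1=\sum_kq_kg_k^2/m$ and $Q_2=|g|^2/n$. Lemma \ref{lem:quad} gives $\E e^{8|\xi|}\lesssim1$ and $\|\xi\|_8\lesssim m^{-1/2}$. Since $\xi$ is independent of $Q_2$,
\[
\E e^{j\xi}=\frac{\E Q_1^j}{\E Q_2^j}=1+j(j-1)\alpha+O(m^{-2}),\qquad j=1,2,3.
\]
Expanding the left side to third order and solving the three linear equations, we find
\[
\E\xi=-\alpha+O(m^{-2}),\qquad\E\xi^2=2\alpha+O(m^{-2}),\qquad\E\xi^3=O(m^{-2}).
\]
By Lemma \ref{lem:eta} and the Cauchy--Schwarz inequality, $\E[\xi\eta]$ and $\Cov(e^{2\xi},\eta)$ are $O(\delta)$. The identity $\E e^{2\xi+\eta}=1$ therefore forces $\E\eta=-2\alpha+O(\delta)$. It remains to take expectations in
\begin{align*}
h(\xi,V+\eta)&=h+h_y\xi+\tfrac12h_{yy}\xi^2+\tfrac16h_{yyy}\xi^3+h_v\eta+h_{yv}\xi\eta\\
&\quad+O\big(Me^{4|\xi|}(\xi^4+\eta^2)\big),
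\end{align*}
where $h$ and its derivatives on the right are evaluated at $(0,V)$.
\end{proof}

\begin{lemma}\label{lem:fourth}
For every state, $\E Z^4\lesssim e^{6V}$.
\end{lemma}

\begin{proof}
Proposition \ref{prop:taylor} with $h(y,v)=e^{4y+6(v-V)}$ gives $\E e^{4\xi+6\eta}=1+O(m^{-3/2})$ for $m\ge m_0$. So $\sup_\Sigma e^{-6V}\E Z^4$ grows at most by a factor $1+O(m^{-3/2})$ from $m-1$ to $m$. For $m\le m_0$ it is bounded, by \eqref{eq:crude} and $V\ge0$.
\end{proof}

\subsection{Middlegame: Regular states}

\begin{proposition}\label{prop:regular}
Let $(p,\Sigma)$ be regular with $p\ge2$, and put $L=\log D$ and $s^2=\Var L$. Then $\sigma\asymp s\asymp\beta$, $\|L-\E L\|_4\lesssim s$, and \eqref{eq:main} holds.
\end{proposition}

\begin{proof}
Regularity and the Cauchy--Schwarz inequality imply $n\ge\rank\Sigma\ge1000p$. Also $\db\asymp p$ and $\beta\le1$. In this proof $g_1,\dots,g_n\in\R^p$ denote the columns of $G$. Put
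\begin{gather*}
B=G\Sigma^{1/2},\qquad S=BB^\top,\qquad S_k=S-\lambda_kg_kg_k^\top,\\
P=\I_n-B^\top S^{-1}B,\qquad M=\Sigma G^\top S^{-1}.
\end{gather*}
By \eqref{eq:factor}, $L$ is the sum of the independent variables
\[
L_0=\log\det(UU^\top)\qquad\text{and}\qquad W=\log\det S-\log\det(GG^\top).
\]
Both are smooth outside the algebraic set $\{\det S=0\}$, which has codimension at least $2$. Almost every line parallel to a coordinate axis misses this set. Hence the classical derivatives estimated below are also weak derivatives.

\emph{Step 1: Operator bounds.} Since $\min\{\pi_j,\vep\}\ge\pi_j-\pi_j^2/(4\vep)$, we have $\sum_{j\ne k}\min\{\pi_j,\vep\}\ge p/2$. As $\lambda_j\ge\pi_j$, the vector $(\lambda_j)_{j\ne k}$ dominates a convex combination of vectors $\vep\mathbf 1_E$ with $|E|=500p$. The norm of the inverse is convex and decreasing on positive definite matrices. Lemma \ref{lem:gauss}(a) therefore gives
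\begin{equation}\label{eq:Sinv}
\|S^{-1}\|_{32}\le\|S_k^{-1}\|_{32}\lesssim1/p.
\end{equation}

Let $\mathcal K=\{k:\lambda_k>1\}$. Then $|\mathcal K|\le4\vep p$ and $\sum_{k\notin\mathcal K}\lambda_k\le2p$. Put
\[
\Theta=2+2\big(\sqrt p+\|B_{\mathcal K^c}\|\big)\,\|(G_{\mathcal K}^\top G_{\mathcal K})^{-1}\|^{1/2},
\]
with $\Theta=2$ if $\mathcal K$ is empty. By Lemma \ref{lem:gauss}, $\|\Theta\|_{32}\lesssim1$. We claim that
\begin{equation}\label{eq:key}
|\Sigma^{1/2}z|\le\Theta\sqrt{\pi_1}\,\big(|z|+p^{-1/2}|Bz|\big),\qquad z\in\R^n.
\end{equation}
If $\mathcal K$ is empty, this follows from $\lambda_1\le2\pi_1$. Otherwise $\pi_1>1/2$, and it follows because $x=\Sigma^{1/2}z$ satisfies $|x_{\mathcal K^c}|\le|z|$ and $G_{\mathcal K}x_{\mathcal K}=Bz-B_{\mathcal K^c}z_{\mathcal K^c}$. Applying \eqref{eq:key} to $z=Py$ and to $z=B^\top S^{-1}y$, we obtain
\begin{equation}\label{eq:M}
\|\Sigma^{1/2}P\|_{32}\lesssim\sqrt{\pi_1},\qquad\|M\|_8\lesssim\sqrt{\pi_1/p}.
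\end{equation}

\emph{Step 2: Derivatives.} The second derivative of $G\mapsto\log\det S$ in a direction $X\in\R^{p\times n}$ equals
\[
2\tr\big(S^{-1}X\Sigma^{1/2}P\Sigma^{1/2}X^\top\big)-2\tr\big((XM)^2\big).
\]
Its modulus is at most $2(\|S^{-1}\|\|\Sigma^{1/2}P\|^2+\|M\|^2)|X|^2$. The Hessian of $\sum_i\log|r_i|^2$ has norm $2\max_i|r_i|^{-2}\le2\|(GG^\top)^{-1}\|$. Since $1/n\le\pi_1/p$, we get from \eqref{eq:Sinv}, \eqref{eq:M} and Lemma \ref{lem:gauss}(a) that
\begin{equation}\label{eq:hess}
\|\nabla^2L\|_4\lesssim\pi_1/p.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\ker G$, and let $\lambda_*=p/(n-p)\le1$. Then
\[
\nabla W=2S^{-1}G\Sigma\Pi=2S^{-1}G(\Sigma-\lambda_*\I_n)\Pi,
\]
so $|\nabla W|^2\le4\sum_k(\lambda_k-\lambda_*)^2|S^{-1}g_k|^2$. Here
\[
\lambda_k-\lambda_*=(1+\lambda_k)(1+\lambda_*)(\pi_k-p/n),
\]
and $(1+\lambda_k)|S^{-1}g_k|\le\|S^{-1}\||g_k|+\|M\|$ has $L^4$-norm $O(p^{-1/2})$. Hence $\|\nabla W\|_4\lesssim\beta$.

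If $\zeta_i$ is the squared distance from $r_i$ to the span of the other rows, then $|\nabla L_0|^2=4\sum_i(\zeta_i^{-1}-|r_i|^{-2})$. The variables $\zeta_i$ and $|r_i|^2-\zeta_i$ are independent and chi-squared, with $n-p+1$ and $p-1$ degrees of freedom. So each summand has $L^2$-norm $O(p/n^2)$. Altogether,
\begin{equation}\label{eq:grad}
\|\nabla L\|_4\lesssim\beta.
\end{equation}

\emph{Step 3: The variance from below.} The variable $L_0$ is a sum of logarithms of independent $\mathrm{Beta}(\frac{n-i}2,\frac i2)$ variables, $1\le i<p$. The trigamma function $\psi_1$ satisfies $-\psi_1'(x)\ge x^{-2}$, so
\[
\Var L_0=\sum_{i=1}^{p-1}\Big(\psi_1\Big(\frac{n-i}2\Big)-\psi_1\Big(\frac n2\Big)\Big)\ge\frac{p(p-1)}{n^2}.
\]
Let $h_k=\lambda_kg_k^\top S^{-1}g_k$, and note that $\sum_kh_k=p$. Gaussian integration by parts gives $\Cov(W,|g_k|^2)=2(\E h_k-p/n)$. The variables $(|g_k|^2-p)/\sqrt{2p}$ are orthonormal, so Bessel's inequality yields
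\begin{equation}\label{eq:bessel}
\Var W\ge\frac2p\sum_k\Big(\E h_k-\frac pn\Big)^2=\frac1{pn}\sum_{k,l}(\E h_k-\E h_l)^2.
\end{equation}

Write $h_k=\lambda_ky/(1+\lambda_ky)$ with $y=g_k^\top S_k^{-1}g_k$, and let $\lambda_k\ge\lambda_l$. Lowering $\lambda_k$ to $\lambda_l$ does not change $y$, increases $h_l$, and makes $\E h_k$ and $\E h_l$ equal. Therefore
\[
\E h_k-\E h_l\ge\E\frac{(\lambda_k-\lambda_l)y}{(1+\lambda_ky)(1+\lambda_ly)}\ge(\pi_k-\pi_l)\,\E\min\{y,1/y\}.
\]
By \eqref{eq:Sinv}, $\E y\lesssim1$. For a lower bound on $y$, let $w$ be the normalized projection of $g_k$ onto the orthogonal complement of $\{g_j:j\in\mathcal K\setminus\{k\}\}$. Then $y\ge(w^\top g_k)^2/(w^\top S_kw)$. The numerator is chi-squared with at least $p/2$ degrees of freedom, and the denominator has mean at most $2p$. It follows that $\E\min\{y,1/y\}\gtrsim1$.

Thus \eqref{eq:bessel} gives $\Var W\gtrsim p^{-1}\sum_k(\pi_k-p/n)^2$, and hence $s\gtrsim\beta$. The Poincar\'e inequality and \eqref{eq:grad} give $s\lesssim\beta$.

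\emph{Step 4: Normal approximation.} The variable $L$ belongs to $L^4$ by \eqref{eq:crude}, and it has a density because $L_0$ does. Let $T$ be the variable provided by Lemma \ref{lem:stein}. By \eqref{eq:hess} and \eqref{eq:grad},
\[
\vartheta:=s^{-2}\|T-s^2\|_2\lesssim\min\{1,\pi_1/(ps)\}.
\]
With $\bar L=L-\E L$, that lemma gives $\|\bar L\|_4\lesssim s$ and
\begin{equation}\label{eq:exact}
|\P(\bar L\le sx)-\Phi(x)|\lesssim\frac{\vartheta}{1+x^2}.
\end{equation}

It remains to replace $(\E L,s)$ by $(\mu,\sigma)$. By \eqref{eq:size} we have $\sigma\lesssim1$, so $\E Z^4\lesssim1$ by Lemma \ref{lem:fourth}. The Paley--Zygmund inequality gives $\P(Z\ge\frac12)\gtrsim1$. As $\Var\log Z=s^2\lesssim1$, it follows that $\E\log Z$ is bounded below, and thus $\E e^{4\bar L}\lesssim1$. By truncation, \eqref{eq:kernel} extends to $f(y)=e^{ty}$ for $0\le t\le2$. For these $t$, the function $\Lambda(t)=\log\E e^{t\bar L}\ge0$ satisfies
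\[
\Lambda'(t)=t\,\frac{\E[Te^{t\bar L}]}{\E e^{t\bar L}}=ts^2+O(\vartheta s^2).
\]
Consequently,
\begin{equation}\label{eq:compare}
\sigma^2=\Lambda(2)-2\Lambda(1)=s^2(1+O(\vartheta)),\qquad\mu-\E L=\Lambda(1)-\frac{\sigma^2}2=O(\vartheta s^2).
\end{equation}
In particular $\sigma\lesssim s$. Conversely, $\Var Z=e^{\sigma^2}-1\asymp\sigma^2$, so
\[
s^2=\E[TZ]-\Cov(T,Z)=\Cov(L,Z)-\Cov(T,Z)\lesssim s\sigma+s^2\sigma\lesssim s\sigma.
\]
Hence $\sigma\asymp s$ and $\vartheta\lesssim\rho$.

Finally, apply \eqref{eq:exact} at $x'=(\mu-\E L+\sigma x)/s$. By \eqref{eq:compare}, $|x'-x|\lesssim\vartheta(1+|x|)$, and every $x''$ between $x$ and $x'$ satisfies $1+|x''|\asymp1+|x|$. So $|\Phi(x')-\Phi(x)|\lesssim\vartheta/(1+x^2)$, and \eqref{eq:main} follows.
\end{proof}

\subsection{Endgame: Irregular states}

We measure the error of the approximation against a smoothed Cauchy kernel. Put
\begin{gather*}
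\Phi_v(x)=\Phi\Big(\frac{x+v/2}{\sqrt v}\Big),\qquad\kappa_v(x)=\E\frac1{1+(x+v/2-\sqrt vN)^2},\\
\mathcal E_{m,\Sigma}(x)=\P(\log Z\le x)-\Phi_V(x).
\end{gather*}
As functions of $(y,v)$, both $\Phi_v(x-y)$ and $\kappa_v(x-y)$ are annihilated by $\mathcal L$. Derivatives in $v$ can thus be converted into derivatives in $x$.

The function $f(y)=1/(1+y^2)$ satisfies $|f'|\le f$ and $|f^{(j)}|\lesssim f$ for $j\le8$. Hence all partial derivatives of $\kappa_v(x)$ of order at most $4$ are $O(\kappa_v(x))$, and
\begin{equation}\label{eq:shift}
\kappa_{v'}(x-y)\lesssim e^{|y|}\kappa_v(x)\qquad\text{if }v,v'\ge0\text{ and }|v'-v|\lesssim1.
\end{equation}
Let $v\ge v_0$, with $v_0$ from Lemma \ref{lem:size}. Since $\Phi_v$ is a Gaussian average of translates of $\Phi_{v_0}$, its partial derivatives of orders $1$ to $4$ are $O(\kappa_{v-v_0}(x))=O(\kappa_v(x))$. Moreover,
\begin{equation}\label{eq:kappa}
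\kappa_v(\sqrt v\,x-v/2)\lesssim\frac1{\sqrt v\,(1+x^2)}.
\end{equation}
Indeed, the left side is always $O(v^{-1/2})$. For $|x|\ge1$, splitting at $|N|=|x|/2$ bounds it by $4/(vx^2)+O(v^{-1/2}e^{-x^2/8})$.

\begin{proposition}\label{prop:induction}
For every state with $V\ge v_0$ and all $x\in\R$, we have $|\mathcal E_{m,\Sigma}(x)|\lesssim\kappa_V(x)/\db$.
\end{proposition}

\begin{proof}
By \eqref{eq:size}, we can fix an absolute constant $c_*$ such that $\vep c_*e^{-H/4}\ge2\sqrt{\db/m}$ for all states. For $t\ge0$ let
\[
\Psi(t)=\exp\big(t/2-2c_*e^{-t/4}\big),\qquad\text{so that}\qquad2\Psi'(t)=(1+c_*e^{-t/4})\Psi(t).
\]
The derivatives of $\Psi$ up to order $4$ are $O(\Psi)$. Put $\Gamma=\Psi(H)/m$, and note that $\Gamma\asymp1/\db$ by \eqref{eq:size}. We prove by induction on $m$ that
\begin{equation}\label{eq:hyp}
|\mathcal E_{m,\Sigma}(x)|\le A_m\Gamma\kappa_V(x)\qquad\text{whenever }V\ge v_0,
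\end{equation}
with a bounded non-decreasing sequence $(A_m)$ not depending on $n$.

Choose an absolute constant $m_1\ge m_0$ such that $V'\ge v_0$ almost surely for all irregular states with $m>m_1$. This is possible by Lemmas \ref{lem:size} and \ref{lem:eta}. If $d$ is large, then $V\ge2v_0$ and $|\eta|\le v_0$. If $d$ is bounded, then $V=2\log m+O(1)$ and $\eta=O(1)$.

There are two base cases. In both, $V\asymp1$ and therefore $\kappa_V(x)\asymp1/(1+x^2)$. If $m\le m_1$, then \eqref{eq:hyp} follows from \eqref{eq:crude} and Chebyshev's inequality. If $m>m_1$ and the state is regular, it follows from Proposition \ref{prop:regular}. In both cases it suffices that $A_m$ exceeds an absolute constant.

Now let the state be irregular with $m>m_1$. Conditioning on $u$ gives
\[
\mathcal E_{m,\Sigma}(x)=\E\,\mathcal E_{m-1,\Sigma'}(x-\xi)+\E\,\Phi_{V'}(x-\xi)-\Phi_V(x).
\]
We apply Proposition \ref{prop:taylor} to $h(y,v)=\Phi_v(x-y)$, on an interval $\mathcal I\subset[v_0,\infty)$ of length $O(1)$. By \eqref{eq:shift} we may take $M\lesssim\kappa_V(x)$. With the induction hypothesis, we obtain
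\begin{equation}\label{eq:rec}
|\mathcal E_{m,\Sigma}(x)|\le A_{m-1}\,\E[\Gamma'\kappa_{V'}(x-\xi)]+C_1\delta\kappa_V(x).
\end{equation}

Next we apply Proposition \ref{prop:taylor} to $h(y,v)=\Psi(v+(m-1)\ell)\,\kappa_v(x-y)$, with $M\lesssim\Psi(H)\kappa_V(x)$. This gives
\begin{align*}
\E[\Psi(H')\kappa_{V'}(x-\xi)]&=\kappa_V(x)\big(\Psi(H-\ell)-2\alpha\Psi'(H-\ell)+O(\delta\Psi(H))\big)\\
&=\kappa_V(x)\big(\Psi(H)-(2\alpha+\ell)\Psi'(H)+O(\delta\Psi(H))\big).
\end{align*}
By \eqref{eq:alpha}, $2\alpha+\ell=2(m-d)/m^2+O(m^{-2})$. Dividing by $m-1$, we arrive at
\[
\E[\Gamma'\kappa_{V'}(x-\xi)]=\Gamma\kappa_V(x)\bigg(1+\frac1m\Big[\frac dm-\Big(1-\frac dm\Big)c_*e^{-H/4}\Big]+O(m^{-3/2})\bigg).
\]
Irregularity means $1-d/m>\vep$. By the choice of $c_*$, the square bracket is at most $-\sqrt{\db/m}$. Since $\Gamma m^{-3/2}\db^{1/2}\asymp\delta$, there are absolute constants $C_2,c_2>0$ with
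\[
\E[\Gamma'\kappa_{V'}(x-\xi)]\le(1+C_2m^{-3/2})\,\Gamma\kappa_V(x)-c_2\delta\kappa_V(x).
\]
If $A_{m-1}\ge C_1/c_2$, the negative term absorbs the last term of \eqref{eq:rec}. So we may take $A_1=\dots=A_{m_1}$ to be a large absolute constant and $A_m=(1+C_2m^{-3/2})A_{m-1}$ for $m>m_1$. This sequence is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $(p,\A^\top\A)$ is regular. Then $\db\asymp p$, and Proposition \ref{prop:regular} gives \eqref{eq:main} and \eqref{eq:order}. The definition of $\beta$ implies, for every state, that
\begin{equation}\label{eq:pibeta}
\pi_1\le p/n+\sqrt p\,\beta\le2\sqrt p\,\beta.
\end{equation}
Hence $\rho\lesssim p^{-1/2}$.

Suppose that the state is irregular. Then $\pi_1>\vep$ and $\sigma^2\ge2v_0$, so \eqref{eq:main} follows from Proposition \ref{prop:induction} and \eqref{eq:kappa}. By distinguishing whether $p/n\le\vep/2$, we see that
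\[
\beta^2=\frac1p\sum_k\pi_k^2-\frac pn+\frac{p^2}{n^2}\asymp1.
\]
Since $\sigma^2=2\log(p/\db)+O(1)$ and $\sigma^2\ge2v_0$, we obtain \eqref{eq:order} and the first inequality in \eqref{eq:rate}. The second inequality follows by distinguishing whether $\db\le\sqrt p$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

\subsection{Proof of (i)}
Sufficiency is contained in Theorem \ref{thm:main}. Suppose that $(L_n-b_n)/c_n\cid N$, while $\rho_n$ is bounded away from zero along a subsequence. We pass to further subsequences without mention. By \eqref{eq:rate} we may assume that $p$ is constant, and constants may now depend on the sequence.

Assume first that $\pi_1$ is bounded away from zero. Then so is $\sigma$, by \eqref{eq:order} and \eqref{eq:pibeta}. By \eqref{eq:crude}, $\log Z$ converges in law to a variable $X$, and the moments of $Z$ converge as well. Thus
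\[
\E e^X=1<\E e^{2X},\qquad\E e^{tX}\le(2t)^{tp}\quad(t=1,2,\dots).
\]
So $X$ is neither degenerate nor normal, contrary to the convergence of types theorem.

Now assume $\pi_1\to0$. The state is eventually regular, and we use the notation of Proposition \ref{prop:regular} and its proof. The lower bound on $\rho$ and \eqref{eq:pibeta} give $s\asymp\pi_1\sim\lambda_1$. Since $\|L-\E L\|_4\lesssim s$, the variable $(L-\E L)/\lambda_1$ has a non-degenerate limit law. By convergence of types, this law is normal. We show that it has a non-normal convolution factor, which contradicts Cram\'er's decomposition theorem.

If $n\lambda_1$, which is at least $p$, has a finite limit, we use $L=L_0+W$. The two terms are independent, and the beta representation shows that $-nL_0\cid\chi^2_{p(p-1)/2}$.

If $n\lambda_1\to\infty$, let $\widetilde L=\log\det S_1-\sum_i\log(|r_i|^2-G_{i1}^2)$. This variable is independent of $g_1$, and
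\[
L-\widetilde L=\log\big(1+\lambda_1g_1^\top S_1^{-1}g_1\big)+O_{\P}(1/n).
\]
Since $\sum_k\lambda_k\to p$ and $\sum_k\lambda_k^2\to0$, we have $S_1\to p\I_p$ in probability. Hence $(L-\widetilde L)/\lambda_1=|g_1|^2/p+o_{\P}(1)$, and $\chi^2_p/p$ is a factor of the limit law. \qed

\subsection{Proof of (ii)}
Put $\nu=r-p+1$. Here $\pi_1/(1+d)=1/(r/p+r-p)$, so $\rho\asymp1/(\nu\sigma)$. Only the lower bound remains to be shown.

By the base times height formula, $e^L$ is a product of independent $\mathrm{Beta}(\frac{r-i}2,\frac{n-r+i}2)$ variables, $0\le i<p$, where a factor with second parameter zero equals $1$. For $\operatorname{Re}z\ge0$, the function $\Lambda(z)=\log\E e^{zL}$ therefore satisfies
\[
\Lambda''(z)=2\int(y+z)^{-3}\,\mathfrak m(dy),\qquad\Lambda'''(z)=-6\int(y+z)^{-4}\,\mathfrak m(dy).
\]
The measure $\mathfrak m$ is the sum of the Lebesgue measures on the intervals $[j+\frac{r-i}2,j+\frac n2]$, over integers $j\ge0$ and $0\le i<p$. It is supported on $[\nu/2,\infty)$. Since $\sigma^2=\Lambda(2)-2\Lambda(1)$ is a value of $\Lambda''$ on $[0,2]$,
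\[
\sigma^2\asymp\sum_{i=0}^{p-1}\Big(\frac1{r-i}-\frac1n\Big),\qquad k_3:=\int y^{-4}\,\mathfrak m(dy)\asymp\sum_{i=0}^{p-1}\Big(\frac1{(r-i)^2}-\frac1{n^2}\Big).
\]
If $r\ge2p$, then $\sigma\lesssim1$ and $k_3\asymp\sigma^2/\nu$. If $r<2p$, the terms with $i\ge(p-1)/2$ show that $\sigma\gtrsim1$ and $k_3\asymp1/\nu$. In both cases $k_3\asymp\min\{1,\sigma^2\}/\nu$.

The remainder $\mathcal R(z)=\Lambda(z)-\mu z-\sigma^2z^2/2$ vanishes at $0,1,2$. By the Hermite--Genocchi formula, it equals $z(z-1)(z-2)/6$ times an average of $\Lambda'''(\zeta)$ over points $\zeta$ in the convex hull of $0,2,z$.

Take $z=\mathrm it/\sigma$, where $t\in(0,1]$ is a small absolute constant. Since $\rho\lesssim1$, we may assume $|z|\le\nu/10$. For $y\ge\nu/2$ we then have $|\arg(y+\zeta)|\le1/5$, and so $\operatorname{Re}[(y+\zeta)^{-4}]\asymp|y+\zeta|^{-4}\asymp y^{-4}$. Hence
\[
|\mathcal R(z)|\asymp|z|(1+|z|^2)k_3,\qquad\text{and therefore}\qquad t^3\rho\lesssim|\mathcal R(z)|\lesssim t\rho.
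\]
Fix $t$ so small that $|\mathcal R(z)|\le1/2$. If $F$ is the distribution function of $(L-\mu)/\sigma$, then
\[
\int_\R|F(x)-\Phi(x)|\,dx\ge\big|\E e^{\mathrm it(L-\mu)/\sigma}-e^{-t^2/2}\big|=e^{-t^2/2}\,|e^{\mathcal R(z)}-1|\gtrsim\rho.
\]
By \eqref{eq:main}, the region $|x|>x_0$ contributes at most $2C\rho/x_0$ to the integral. Choosing $x_0$ as a large absolute constant gives $\sup_x|F(x)-\Phi(x)|\gtrsim\rho$. \qed

\appendix

\section{A technical lemma on Bernoulli sums}

\begin{lemma}\label{lem:bern}
In the notation of Section \ref{sec:opening}, for all $k$ and $l$,
\begin{gather*}
a_0\asymp\db^{-1/2},\qquad|(\partial a^k)_0|\lesssim\db^{-3/2},\qquad a_0^k\ge\pi_k/m^2,\\
|[a,a]|\lesssim\db^{-3},\qquad|[\partial a^k,a]|+|[\partial a^k,\partial a^l]|\lesssim\db^{-4}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $|\theta|\le\pi$, and let $c>0$ denote absolute constants. The characteristic function of $B_k-\pi_k$ has modulus $(1-4\omega_k\sin^2(\theta/2))^{1/2}\le e^{-c\omega_k\theta^2}$ and imaginary part $O(\omega_k|\theta|^3)$. Each of $a$ and $a^k$ is the law of a sum of such variables, with total variance in $[d-\frac14,d]$, plus a constant in $[0,1]$. Using $|\operatorname{Im}(zw)|\le|\operatorname{Im}z||w|+|z||\operatorname{Im}w|$, we see that its characteristic function $\psi$ satisfies
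\[
|\psi(\theta)|\lesssim e^{-c\db\theta^2},\qquad|\operatorname{Im}\psi(\theta)|\lesssim(|\theta|+d|\theta|^3)e^{-c\db\theta^2}\lesssim|\theta|e^{-c\db\theta^2/2}.
\]
For sequences $b,b'$ with Fourier transforms $\psi,\widetilde\psi$ we have
\[
b_0=\frac1{2\pi}\int_{-\pi}^\pi\psi(\theta)\,d\theta,\qquad[b,b']=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}|e^{\mathrm i\theta}-e^{\mathrm i\phi}|^4\psi(\theta)\widetilde\psi(\phi)\,d\theta\,d\phi.
\]
This gives the upper bounds for $a_0$ and $[a,a]$. Applying $\partial$ multiplies the transform by $e^{-\mathrm i\theta}-1$. Two such factors contribute $O(\theta^2+\phi^2)$. A single factor contributes the same after taking real parts, by the bound on imaginary parts. In either case the integral gains a factor $1/\db$, which proves the other upper bounds.

By Darroch's theorem \cite{Darroch}, a sum of independent Bernoulli variables is unimodal, and its modes are at distance less than $1$ from its mean. Thus $a_0=\max_ja_j$, and Chebyshev's inequality gives $a_0\gtrsim\db^{-1/2}$. The sum $\sum_{l\ne k}B_l$ has mean $m-\pi_k$. By Markov's inequality, it lies in $\{0,\dots,m-1\}$ with probability at least $\pi_k/m$. Its probability mass function is non-decreasing on this set, so $a_0^k\ge\pi_k/m^2$.
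\end{proof}

\section{Gaussian estimates}

\begin{lemma}\label{lem:quad}
Let $Q=\sum_kw_kg_k^2$ with independent standard normal $g_k$, where $0\le w_k\le1/m$ and $\sum_kw_k=1$. For $r\ge1$ and $m\ge4r$, we have $\|Q-1\|_r\lesssim m^{-1/2}$ and $\|1/Q\|_r\lesssim1$, with constants depending only on $r$.
\end{lemma}

\begin{proof}
The vector $w$ is a convex combination of vectors $m^{-1}\mathbf 1_E$ with $|E|=m$. Convexity reduces both claims to the case $Q=\chi^2_m/m$, where they are elementary.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $G$ be a $j\times k$ standard Gaussian matrix.
\begin{enumerate}
\item[(a)] If $k\ge100j$, then $\|(GG^\top)^{-1}\|_{32}\lesssim1/k$.
\item[(b)] For every deterministic $k\times k$ matrix $T$, we have $\|GT\|_{64}\lesssim|T|+\sqrt j\,\|T\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=1$, (a) is a moment of a chi-squared variable. For $j\ge2$ it follows by integrating the bound
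\[
\P\Big(\|(GG^\top)^{-1}\|^{1/2}\ge\frac{e\sqrt k}{k-j+1}\,t\Big)\le t^{-(k-j+1)}
\]
of Chen and Dongarra, see \cite[Proposition A.3]{HMT}. Part (b) follows from $\E\|GT\|\le|T|+\sqrt j\,\|T\|$, see \cite[Proposition 10.1]{HMT}, and Gaussian concentration.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $F$ be a function of a standard Gaussian vector. Suppose that $F$ and its weak derivatives of first and second order are in $L^4$, and that $F$ has a density. Put $s^2=\Var F$. Then there is a random variable $T$ with $\E T=s^2$ such that
\begin{equation}\label{eq:kernel}
\E[(F-\E F)f(F)]=\E[Tf'(F)]\qquad\text{for all Lipschitz }f,
\end{equation}
and
\[
\|T\|_2\le\|\nabla F\|_4^2,\qquad\|T-s^2\|_2\lesssim\|\nabla F\|_4\|\nabla^2F\|_4.
\]
If $\vartheta=s^{-2}\|T-s^2\|_2\le C_0$, then $X=(F-\E F)/s$ satisfies
\[
\E X^4\lesssim1,\qquad|\P(X\le x)-\Phi(x)|\lesssim\frac\vartheta{1+x^2},
\]
with constants depending only on $C_0$.
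\end{lemma}

\begin{proof}
The existence of $T$ and the two bounds on it constitute the second order Poincar\'e inequality of \cite{Chat}, in the Sobolev form of \cite{NPR}. Explicitly, $T=\int_0^\infty e^{-t}\langle\nabla F,P_t\nabla F\rangle\,dt$, where $(P_t)$ is the Ornstein--Uhlenbeck semigroup.

Applying \eqref{eq:kernel} to truncated cubes gives $\E X^4\le3(1+\vartheta)(\E X^4)^{1/2}$. For the last claim we may assume $x\ge0$, by symmetry. Let $f_x$ be the bounded solution of Stein's equation $f'(y)-yf(y)=\mathbf 1_{\{y\le x\}}-\Phi(x)$. It satisfies $|f_x'|\le1$, and $f_x(y)=\sqrt{2\pi}\,e^{y^2/2}\Phi(y)(1-\Phi(x))$ for $y\le x$, see \cite[Chapter 2]{CGS}. Hence $|f_x'(y)|\lesssim e^{-x^2/4}$ for $y\le x/2$. Together with $\E X^4\lesssim1$, this gives $\|f_x'(X)\|_2\lesssim1/(1+x^2)$. The claim now follows from
\[
\P(X\le x)-\Phi(x)=\E\big[f_x'(X)(1-T/s^2)\big]
\]
and the Cauchy--Schwarz inequality.
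\end{proof}

\end{document}
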